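\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\def\E{{\rm E}}
\def\N{{\rm N}}
\def\Var{{\rm Var}}
\def\pr{{\rm pr}}
\def\eps{\varepsilon}
\def\hs{\widehat\sigma}
\def\half{\tfrac12}

\title{Variance estimators exploiting the direction of jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In calcium imaging, as in isotonic regression, the noise level must be
estimated from data $y_i=\mu_i+\sigma\eps_i$ whose signal jumps often, but
in a preferred direction. \citet{CH} show that quantiles of absolute
differences give asymptotically normal estimators of $\sigma$ when the
number of jumps is $s=o(\sqrt n)$. We show that the $\sqrt n$ barrier
belongs to the number $k$ of changes of direction. For step signals in
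normal noise, with no conditions on the sizes or spacings of the jumps, an
estimator with a uniform centred normal limit at rate $\sqrt n$ exists if
and only if $k=o(n^{1/2})$ and $s=o(n^{3/4})$, and it can then be made
fully efficient. For the standard calcium model, with upward jumps and
decay factor $\gamma$, we find the exact minimax rate,
$n^{-1/2}+b/\log^3(e+nb^2)$ with $b=(s/n)(s/n+1-\gamma)$, for $s$ up to a
fixed fraction of $n$. It is attained, without knowledge of $s$, by a
confidence interval which is valid for any number of upward jumps. The rate
theorem extends to higher-order kinetics and to convex signals.
\end{abstract}

\section{Introduction}

A fluorescence trace from a living cell consists of noise laid over a signal
which is quiet much of the time and now and then moves abruptly. The
movements have a direction, since calcium enters in bursts and leaves
slowly. How many jumps can such a trace contain before the noise level
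becomes harder to estimate than from pure noise, and what accuracy is
possible beyond that point?

To make the question precise, let
\begin{equation}
y_i=\mu_i+\sigma\eps_i\quad(i=1,\ldots,n),\qquad
\Delta_i=\mu_i-\gamma\mu_{i-1}\quad(i=2,\ldots,n),
\end{equation}
with independent standard normal $\eps_i$ and a known $\gamma\in[\half,1]$,
which may depend on $n$. A {\it jump} is a nonzero $\Delta_i$. For
$\gamma=1$ the signal is a step function. For $\gamma<1$ and $\Delta_i\ge0$
we have the usual model for calcium transients after baseline subtraction
\citep{Vog}, where an estimate of $\sigma$ is the tuning parameter of
noise-constrained deconvolution \citep{Pne,FZP}.

For $1\le s<n$ and $0\le k\le s$, let $\Theta(s,k)$ be the set of signals
with at most $s$ jumps, whose signs change at most $k$ times. Let $\Theta_+$
be the set of all signals with every $\Delta_i\ge0$, and $\Theta_+(s)$ the
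part of it with at most $s$ jumps. Jumps may be adjacent and of any size.
We write
\begin{equation}
\rho=s/n,\qquad b=\rho\,(\rho+1-\gamma),\qquad
R_n(x)=\frac1{\sqrt n}+\frac{x}{\log^3(e+nx^2)} .
\end{equation}

Estimating $\sigma$ from differences goes back to \citet{vN}. Prompted by
the imaging software of \citet{Wang}, \citet{CH} derive the normal limits
of estimators based on a quantile of the $|y_{i+1}-y_i|$, and observe that
these limits survive $o(\sqrt n)$ jumps. Large jumps give such estimators a
bias of order $\rho$, whatever their signs. The quadratic estimators of
\citet{MS}, \citet{KLB} and \citet{HNX} remove the bias, but need separated
jumps and have variances growing with the jump sizes. \citet{AF} use
trimmed block variances, and \citet{MW} use the residuals of an isotonic
fit. For a sparse mean vector the minimax rate is
$n^{-1/2}+\rho/\log(e+n\rho^2)$; see \citet{CCNT} and \citet{KG}. Since an
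isolated spike is just two jumps, no estimator can improve on the order
$\rho$ by more than a logarithm when the signs are unrestricted.

The present paper shows that the direction of the jumps changes the answer
by a power of $\rho$. The reason is that jumps of one sign cannot cancel.
If a window of length $m$ shows no visible rise, the jumps inside it have
total size at most about $\sigma/\sqrt m$. They then add only about
$\sigma^2/m$ to a sum of squared differences. Windows can be as long as
$1/(\rho+1-\gamma)$, which replaces $\rho$ by $b$. For monotone step
signals, $b=\rho^2$.

In Section \ref{sec:limit} we state the exact condition for a normal limit,
and build an efficient estimator under it. Section \ref{sec:lower} has the
lower bounds. In Section \ref{sec:ci} we construct a confidence interval
valid on all of $\Theta_+$, whose length shows that $R_n(b)$ is the minimax
rate on $\Theta_+(s)$. Section \ref{sec:general} treats more general
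signals, and Section \ref{sec:robust} has comments on robustness.

Throughout, $c$ and $C$ are positive constants, absolute unless they carry
a parameter as subscript, and $1/(1-\gamma)=\infty$ when $\gamma=1$. We
repeatedly use that
\begin{equation}
\mu_{i+l}-\gamma^l\mu_i=\sum_{j=i+1}^{i+l}\gamma^{i+l-j}\Delta_j,
\qquad\text{and}\qquad
\gamma^m\ge\tfrac14\ \text{ for } m\le1/(1-\gamma).
\label{eq:lag}
\end{equation}
We also use Markov's polynomial inequality: a polynomial $q$ of degree $d$
satisfies $\sup|q'|\le(2d^2/H)\sup|q|$ on an interval of length $H$.

\section{Limit distribution for a screened estimator}
\label{sec:limit}

If $\mu$ were known, the best limit for $\sqrt n(\hs/\sigma-1)$ would be
$\N(0,\half)$, with standard deviation 0.707. The median and upper quartile
estimators of \citet{CH} have 1.285 and 1.049. Below, `uniformly' means
along every sequence of signals in $\Theta(s,k)$ and values $\sigma>0$.

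\begin{theorem}\label{thm:limit}
Let $s$, $k$ and $\gamma$ depend on $n$.
\begin{itemize}
\item[(a)] If $\sqrt n\,(b+k/n)\to0$, there is an estimator with
$\sqrt n(\hs/\sigma-1)\to_d\N(0,\half)$ uniformly.
\item[(b)] Otherwise no estimator has
$\sqrt n(\hs/\sigma-1)\to_d\N(0,\tau^2)$ uniformly, for any $\tau>0$.
\item[(c)] There is a $c_0>0$ such that for $s\le c_0n$ some estimator has
$\hs/\sigma-1=O_\pr(n^{-1/2}+b+k/n)$ uniformly.
\end{itemize}
\end{theorem}

The condition in (a) says that $k=o(\sqrt n)$ and
$s=o(\min\{n^{3/4},\sqrt n/(1-\gamma)\})$. We prove (a) and (c) here, and
(b) in Section \ref{sec:lower}.

The estimator spends a small part of the data on deciding where the rest
can be trusted. Fix an integer $K\ge10$, assume $K\rho\le1/100$, and let
$m$ be the largest power of two not exceeding
$\min\{n^{1/4},1/(1-\gamma),1/(20K\rho)\}$. Under (a) the last term is
eventually inactive. Call $g_j=y_{jK}$ the {\it guards}, and let {\it cell}
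$j$ consist of the $K-1$ observations between $g_j$ and $g_{j+1}$. Let
$S_j$ be the residual sum of squares in cell $j$ after regression on the
vector $(\gamma^i)$. From the guards compute
$\widetilde\sigma={\rm med}_j|g_{j+1}-\gamma^Kg_j|$ and
\[
X_{j,r}=r^{-1/2}\sum_{l=1}^r\bigl(g_{j+r+l}-\gamma^{3rK}g_{j-2r+l}\bigr),
\qquad r=1,2,4,\ldots,m .
\]
Put $t_r=r^{1/4}$ for $r<m$, and $t_m=1$. Set $I_j=1$ if all the $X_{j,r}$
are defined and satisfy $|X_{j,r}|\le K\widetilde\sigma t_r$, and $I_j=0$
otherwise. Then $\hs^2$ is the zero of the nonincreasing function
\begin{equation}
\Psi(v)=\sum_jI_j\bigl\{\min(S_j/v,K^2)-\E\min(\chi^2_{K-2},K^2)\bigr\}.
\end{equation}
The zero is unique if some cell is kept; if none is, put
$\hs=\widetilde\sigma$.

By scale equivariance we may take $\sigma=1$. The $S_j$ are independent
noncentral $\chi^2_{K-2}(\theta_j)$ variables, independent of the guards
and hence of all the $I_j$. Put $N=\sum_jI_j$ and
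$W=\sum_jI_j\min(\theta_j,K^2)$. The two facts we need are that, uniformly
and for fixed $K$,
\begin{align}
&\Pr\{N\ge(n/K)(1-40/K^2)-4ms\}\to1, \label{eq:N}\\
&W=O_\pr(k+s/m). \label{eq:W}
\end{align}
By the choice of $m$, the bound in (\ref{eq:N}) is at least $0.4\,n/K$, and
$s/m\le C_Kn(b+\rho n^{-1/4})$.

Granting these facts, use the Poisson mixture representation of the
noncentral law to write $S_j=S_j^0+E_j$. Here the $S_j^0$ are independent
central $\chi^2_{K-2}$, the $E_j\ge0$ have means $\theta_j$, and all are
independent of the guards. Let $\Psi^0$ be $\Psi$ computed from the
$S_j^0$. For all $v\ge\half$,
\[
0\le\Psi(v)-\Psi^0(v)\le2\sum_jI_j\min(E_j,K^2).
\]
The right side never exceeds $2K^2s$, and given the guards its mean is at
most $2W$. Also given the guards, $\Psi^0(v)$ is a sum of $N$ bounded
i.i.d.\ variables. Their mean $h(v)$ vanishes at $v=1$ and has a continuous
negative derivative. Finally, $\hs^2\le v$ if and only if $\Psi(v)\le0$.

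For (c), take $K=10$ and $c_0$ so small that $\Psi(\half)>0>\Psi(2)$ with
probability tending to one. For nonrandom $v\in[\half,2]$ we have
$|h(v)|\ge c|v-1|$ and
\[
\Psi(v)/N=h(v)+O_\pr(n^{-1/2}+b+k/n),
\]
since $2\rho n^{-1/4}\le\rho^2+n^{-1/2}$. Taking $|v-1|$ to be a large
multiple of the error bound gives (c).

Under (a) we have $\rho n^{1/4}\to0$, so that $ms=o(n)$ and
$W=o_\pr(\sqrt n)$. The central limit theorem, applied to
$\Psi^0(1+t/\sqrt N)$ given the guards, yields
\[
\sqrt N(\hs^2-1)\to_d\N(0,v_K),\qquad
v_K=\frac{\Var\min(\chi^2_{K-2},K^2)}
{[\E\{\chi^2_{K-2}\,I(\chi^2_{K-2}\le K^2)\}]^2}.
\]
Here $1-41/K^2\le KN/n\le1$ with probability tending to one, and
$Kv_K\to2$ as $K\to\infty$. All this is uniform for each $K$. Letting
$K=K_n$ increase sufficiently slowly therefore gives
$\sqrt n(\hs^2-1)\to_d\N(0,2)$ uniformly, which is (a).

We still have to prove (\ref{eq:N}) and (\ref{eq:W}). The differences
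$g_{j+1}-\gamma^Kg_j$ are 1-dependent normals with variance in $[1,2]$, and
all but $s$ of them are centred. The absolute value of a centred one has
median between 0.67 and 0.96. As $K\rho\le1/100$, the event
${\cal E}=\{\half\le\widetilde\sigma\le1\}$ has probability tending to one.

Assign $\Delta_{jK+1},\ldots,\Delta_{(j+1)K}$ to cell $j$, and let $A_j$ be
the sum of their absolute values. By (\ref{eq:lag}), $\theta_j\le KA_j^2$.
The variance of $X_{j,r}$ is at most 2, and its mean involves only cells at
distance less than $2r$ from $j$. Hence, apart from $4ms$ cells near jumps
and $O(m)$ cells near the ends, every $X_{j,r}$ is centred. For such a $j$,
Chebyshev's inequality gives
\[
\Pr(|X_{j,r}|>Kt_r/2\text{ for some }r)\le8K^{-2}\sum_rt_r^{-2}\le36/K^2 .
\]
These events are $4m$-dependent in $j$, so their count has variance
$O(mn)=o(n^2)$. This proves (\ref{eq:N}).

For (\ref{eq:W}), mark every cell containing a jump whose sign differs from
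that of the previous jump. At most $k$ cells are marked. Let $\ell_j$ be
the distance from $j$ to the nearest marked cell, infinite if there is
none. If $\ell_j\ge2r$, the jumps entering $X_{j,r}$ have one sign. Each of
its $r$ terms spans the cells $j-r,\ldots,j+r$, so (\ref{eq:lag}) gives
\[
|\E X_{j,r}|\ge4^{-3K}\sqrt r\,A_{j,r},\qquad
A_{j,r}=\sum_{|l-j|\le r}A_l .
\]
Any $X$ with variance at most 2 satisfies $(\E X)^2\Pr(|X|\le t)\le4t^2$
for $t\ge2$, again by Chebyshev's inequality. Thus, for $A_j>0$ and
$\ell_j\ge2r$,
\begin{equation}
\theta_j\Pr(I_j=1,\,{\cal E})\le C_K\,\frac{t_r^2}{r}\,\frac{A_j^2}{A_{j,r}^2}.
\label{eq:cell}
\end{equation}
We bound $\E(W;{\cal E})$ by sorting the cells according to $\ell_j$.
\begin{itemize}
\item Those with $\ell_j\le1$ contribute at most $3kK^2$.
\item For each power of two $r<m$, those with $2r\le\ell_j<4r$ are covered
by $4k$ runs of $r$ consecutive cells. On each run
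$\sum_jA_j^2/A_{j,r}^2\le1$, so by (\ref{eq:cell}) they contribute at most
$4kC_Kr^{-1/2}$.
\item Among those with $\ell_j\ge2m$, at most $s$ have $A_j>0$. By
(\ref{eq:cell}) with $r=m$ they contribute at most $C_Ks/m$.
\end{itemize}
The series $\sum_rr^{-1/2}$ over powers of two converges, and (\ref{eq:W})
follows. \qed

\section{Lower bounds for all estimators}
\label{sec:lower}

We now show that the term $b$ is unavoidable, up to the cube of a
logarithm.

\begin{theorem}\label{thm:lower}
There is a $c>0$ such that for all $n,s,\gamma$ and every estimator,
\[
\sup_{\mu\in\Theta_+(s),\ \sigma>0}
\Pr\{|\hs/\sigma-1|\ge c\,R_n(b)\}\ge\tfrac14 .
\]
The same holds over $\Theta(s,k)$ with $R_n(b+k/n)$ in place of $R_n(b)$.
\end{theorem}

The task is to imitate extra white noise by a signal which only jumps
upwards. The device is that splitting a jump in two, or merging two
adjacent ones, changes the signal at a single point. We combine this with
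the duality between moment matching and polynomial approximation, familiar
from \citet{LNS}. Write $e_j$ for the coordinate vectors of $\mathbb R^n$.

\begin{lemma}
Let $u_j-v_j=e_j$ and $\|u_j\|^2,\|v_j\|^2\le T$ for $j=1,\ldots,n$. For
each integer $D\ge1$ and $0<\delta\le1$ there are random vectors
$\xi_0,\xi_1$, independent of $\eps$, with these properties.
\begin{itemize}
\item[(i)] Each is a sum of a Poisson number of terms, with mean at most
$Cn\delta TD^3$. The terms have the form $hu_j$, $hv_j$ or $h(u_j+v_j)/2$,
with $0\le h\le\sqrt{D/T}$.
\item[(ii)] The total variation distance between the laws of
$\xi_0+\sqrt{1+\delta}\,\eps$ and $\xi_1+\eps$ is at most
$C\sqrt n\,\delta e^{-D}$.
\end{itemize}
\end{lemma}

We first draw the consequences. Cut $\{1,\ldots,n\}$ into blocks of length
$m=\lceil2/\rho\rceil$, the last possibly shorter. Let $u_j$ have entries
$\gamma^{i-j}$ for $i\ge j$ in the block of $j$, and zero elsewhere, and put
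$v_j=u_j-e_j$. We may take $T=\min\{m,1/(1-\gamma)\}\le C\rho/b$. Disregarding
the first index of each block, every term in (i) has at most two jumps,
both upward.

Add to $\xi_0$ and $\xi_1$ one fixed signal, with a very large upward jump
at the first index of each block after the first. This uses at most $s/2$
jumps and leaves (ii) unchanged. The resulting signal is in $\Theta_+(s)$
whenever the Poisson count is at most $s/4$. If $\delta\le c_1b/D^3$ with
$c_1$ small, the count has mean at most $s/100$.

For the changes of direction take instead $u_j=e_j$, $v_j=0$ and $T=1$.
Each term has at most two jumps, so the signal is in $\Theta(s,k)$ whenever
the count is at most $k/4$. If $\delta\le c_1(k/n)/D^3$, the count has mean
at most $k/100$.

Thus, for $x=b$ or $x=k/n$, every $D$ and every $\delta\le c_1x/D^3$, we
have two priors, with $\sigma^2=1+\delta$ and $\sigma^2=1$, whose data
distributions are within $C\sqrt n\,\delta e^{-D}$. Each prior puts mass at
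most $1/25$ outside the relevant class, and this mass tends to zero as $s$,
respectively $k$, tends to infinity.

To prove Theorem \ref{thm:lower}, choose $D=\lceil\log(e+nx^2)\rceil$ and
$\delta=c_1x/D^3$. The distance is at most $Cc_1\le\frac14$, after reducing
$c_1$. No value of $\hs$ has relative error below $\delta/8$ for both
values of $\sigma$. The two worst-case error probabilities therefore sum to
at least $1-\frac14-\frac2{25}>\half$. The term $n^{-1/2}$ is the usual
two-point bound at $\mu=0$, and
$R_n(b+k/n)\le2\max\{R_n(b),R_n(k/n)\}$. This proves the theorem.

To prove Theorem \ref{thm:limit}(b), pass to a subsequence along which one
of the two choices of $x$ is at least $a/\sqrt n$, with $a>0$. The
corresponding $s$ or $k$ then tends to infinity. Fix $D$ and take
$\delta=t/\sqrt n$ with $t=c_1a/D^3$. A uniform $\N(0,\tau^2)$ limit would
make $\Pr(\hs\le1)$ tend to $\half$ under one prior and to
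$\Phi(-t/(2\tau))$ under the other. Hence
\[
\half-\Phi(-t/(2\tau))\le Cte^{-D}.
\]
Dividing by $t$ and letting $D\to\infty$ gives a contradiction.

\begin{proof}[Proof of the lemma]
Put $H=\frac18\sqrt{D/T}$. By Markov's inequality, the functional
$q\mapsto q''(0)/2$, on polynomials of degree at most $D+1$ with the
supremum norm on $[0,H]$, has norm at most $2(D+1)^4/H^2$. The Hahn--Banach
and Riesz theorems represent it by a signed measure $\omega$ on $[0,H]$ of
at most this total variation. The numbers $\omega_r=\int h^{r+2}\omega(dh)$
then satisfy
\[
\omega_0=1,\qquad\omega_r=0\ \ (1\le r<D),\qquad|\omega_r|\le2(D+1)^4H^r .
\]
With $[z]$ the unit mass at $z$, define a signed measure on $\mathbb R^n$ by
\[
\nu=2\delta\sum_{j=1}^n\int
\bigl([hu_j]+[hv_j]-2[h(u_j+v_j)/2]\bigr)\,\omega(dh).
\]
It has total mass zero and total variation at most $Cn\delta TD^3$. For
$0\le t\le1$ let $\xi_t$ be compound Poisson with L\'evy measure
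$t\nu^++(1-t)\nu^-$. Then (i) holds.

Let $\phi$ be the standard normal density on $\mathbb R^n$, and put
$\psi=\nu*\phi-\half\delta\sum_j\partial_j^2\phi$. Let $\pi_t$ be the law of
$\xi_t+\sqrt{(1-t)\delta}\,\eps$. The densities in (ii) are $\pi_0*\phi$ and
$\pi_1*\phi$. Differentiating characteristic functions in $t$ shows that
$\pi_1*\phi-\pi_0*\phi=\int_0^1\pi_t*\psi\,dt$. Their $L^1$ distance is
therefore at most
\[
\|\psi\|_1\le\Bigl(\int\psi^2/\phi\Bigr)^{1/2}.
\]

For smooth $f$ we have
$f(hu_j)+f(hv_j)-2f(h(u_j+v_j)/2)=\frac14h^2\,\E\,\partial_j^2f(hw_j)$,
where $w_j$ has the symmetric triangular distribution on the segment from
$v_j$ to $u_j$. In particular $\|w_j\|^2\le T$. Apply this to the
translates of $\phi$ and expand in powers of $h$. The leading term cancels
the Laplacian and the next $D-1$ vanish, leaving
\[
\psi=\frac\delta2\sum_{r\ge D}\frac{(-1)^r\omega_r}{r!}
\langle M_r,\nabla^{r+2}\phi\rangle,\qquad
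M_r=\sum_je_j\otimes e_j\otimes\E\,w_j^{\otimes r}.
\]
The summands of $M_r$ are orthogonal, so $\|M_r\|^2\le nT^r$. By the
orthogonality of Hermite polynomials, derivatives of $\phi$ of different
orders are orthogonal in $L^2(1/\phi)$, and
$\int\langle M,\nabla^d\phi\rangle^2/\phi\le d!\,\|M\|^2$ for any tensor
$M$ of order $d$. Hence
\[
\int\psi^2/\phi\le n\delta^2(D+1)^8\sum_{r\ge D}(r+1)(r+2)\frac{(D/64)^r}{r!}
\le Cn\delta^2e^{-2D},
\]
because $(D/64)^r/r!\le(e/64)^r\le e^{-3r}$ for $r\ge D$.
\end{proof}

\section{Confidence intervals valid for any number of upward jumps}
\label{sec:ci}

For upward jumps the lower bound is exact, logarithm included. Moreover,
neither the estimator nor the statement of its uncertainty needs a bound on
$s$.

\begin{theorem}\label{thm:ci}
There is a $c_0>0$, and for each $\alpha\in(0,1)$ an interval ${\cal C}$
computed from the data, $\gamma$ and $\alpha$, such that the following hold.
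\begin{itemize}
\item[(a)] $\Pr(\sigma\in{\cal C})\ge1-\alpha$ for all $n\ge2$,
$\mu\in\Theta_+$ and $\sigma>0$.
\item[(b)] If $n\ge n_\alpha$, $s\le c_0n$ and $\mu\in\Theta_+(s)$, then
with probability at least $1-\alpha$ the interval contains $\sigma$ and has
length at most $C_\alpha\sigma R_n(b)$.
\end{itemize}
\end{theorem}

With Theorem \ref{thm:lower}, this makes $R_n(b)$ the minimax rate in
probability on $\Theta_+(s)$, attained by the midpoint of ${\cal C}$ for
all $s\le c_0n$ at once. That shape constraints allow confidence statements
to adapt is known for the regression curve itself \citep{Dum}. Under
two-sided mean shifts, by contrast, adaptation has a polynomial cost, as
\citet{WCG} show for the location parameter. The logarithmic gain below
comes from Chebyshev polynomials in $e^{-\lambda x}$, an idea that we take
from the work of \citet{CDRV} on estimating a minimum effect.

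The interval is the convex hull of the candidate values $\sigma_0$ that pass
a crude test and a family of fine tests. For the crude test, let $F_n$ be
the empirical distribution function of
$d_i=(y_{2i}-\gamma y_{2i-1})/(1+\gamma^2)^{1/2}$, for
$i\le n'=\lfloor n/2\rfloor$. With $z_n=\{\log(4/\alpha)/(2n')\}^{1/2}$ we
require
\begin{equation}
F_n(\sigma_0)\le\Phi(1)+z_n,\qquad F_n(-\sigma_0)\le\Phi(-1)+z_n .
\label{eq:crude}
\end{equation}

For the fine tests, let $m_0$ be the largest power of two not exceeding
$\min\{n^{1/4},1/(1-\gamma)\}$. For each scale $m=2^{-j}m_0\ge1$, with
$j\ge0$, form $\lfloor n/(4m)\rfloor$ disjoint blocks of $4m$ consecutive
observations. In a block, numbered $1,\ldots,4m$, compute
\[
X=\frac{\sum_{i=1}^m(y_{3m+i}-\gamma^{3m}y_i)}{\{m(1+\gamma^{6m})\}^{1/2}},
\qquad
S=\sum_{i=1}^m\frac{(y_{m+2i}-\gamma y_{m+2i-1})^2}{1+\gamma^2}.
\]
These are independent, with $X\sim\N(x,\sigma^2)$ and
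$S/\sigma^2\sim\chi^2_m(\theta/\sigma^2)$. Every term of $X$ spans all the
jumps entering $S$. So by (\ref{eq:lag}), for every $\mu\in\Theta_+$,
\begin{equation}
x\ge0,\qquad0\le\theta\le a_mx^2,\qquad
x=0\text{ if the block has no jump},
\label{eq:block}
\end{equation}
where $a_m=2\gamma^{-6m}/m\le C/m$.

For an integer $D\ge1$ and $u=\cos^2\vartheta$, the Fej\'er kernel
$F(u)=\sin^2(D\vartheta)/(D\sin\vartheta)^2$ is a polynomial in $u$ of
degree $D-1$. It has $F(1)=1$, and
$0\le F(u)\le\min[1,1/\{D^2(1-u)\}]$ on $[0,1]$. Put
\[
P(u)=uF(u)^2,\qquad Q(u)=D^{-2}(1-u)F(u),
\]
so that $0\le Q\le D^{-4}$. If $u=e^{-\lambda x}$ with $\lambda>0$ and
$x\ge0$, then
\begin{equation}
\lambda^2x^2u\le(1-u)^2,\qquad\text{and hence}\qquad
\lambda^2x^2P(u)\le Q(u).
\label{eq:PQ}
\end{equation}
Take $\lambda=1/(\sqrt D\,\bar\sigma_0)$, where $\bar\sigma_0$ is $\sigma_0$
rounded up to an integer power of two. For a polynomial
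$G(u)=\sum_lG_lu^l$, let
\[
\widehat G=\sum_lG_l\exp(-l\lambda X-\half l^2\lambda^2\sigma_0^2),
\]
which is unbiased for $G(e^{-\lambda x})$ when $\sigma_0=\sigma$. With sums
over the blocks, define
\[
U=\sum\widehat P\,(S-m\sigma_0^2),\qquad V=a_m\lambda^{-2}\sum\widehat Q .
\]
For all $j$ and all $1\le D\le\log n$ we require
\begin{equation}
-t\sigma_0^2\le U\le V+t\sigma_0^2,\qquad
t=\alpha^{-1/2}\,2^jC_1^D\sqrt n,
\label{eq:fine}
\end{equation}
with an absolute constant $C_1\ge e$ fixed below.

For the proof we measure everything in units of $\sigma$, so that
$\sigma=1$, and put $\eta=1-\sigma_0^2$. As $\sigma_0$ ranges over
$[\half,2]$, the number $\lambda\sqrt D$ takes at most three values, all in
$[\frac14,2]$. We first control the random errors, then study the means of
$U$ and $V$, and finally raise $D$ one step at a time.

\medskip\noindent{\it Random errors and coverage.}
Each $d_i$ is at least its own noise part, with equality for all but $s$
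indices when $\mu\in\Theta_+(s)$. By the Dvoretzky--Kiefer--Wolfowitz
inequality \citep{Mas}, the empirical distribution function of these noise
parts is uniformly within $z_n$ of $\Phi$, except with probability
$2\exp(-2n'z_n^2)=\alpha/2$. On that event
\[
\Phi-z_n-s/n'\le F_n\le\Phi+z_n .
\]
So $\sigma_0=1$ passes (\ref{eq:crude}). Under the conditions of (b), every
$\sigma_0$ passing it has
\begin{equation}
|\eta|\le C(\rho+z_n).
\label{eq:start}
\end{equation}

For $1\le l\le2D$ we have $\E e^{-2l\lambda X}\le e^{32D}e^{-2\lambda x}$.
Also $\E(S-m)^2=2m+4\theta+\theta^2$, with $\theta\le Cx^2$, and
$(1+x^4)e^{-2\lambda x}\le CD^2$. Hence, for every $\mu\in\Theta_+$,
\[
\Var\sum e^{-l\lambda X}\le C^Dn/m,\qquad
\Var\sum e^{-l\lambda X}(S-m)\le C^Dn .
\]
The absolute coefficients of $P$ and $Q$ sum to at most $C^D$, as for any
polynomial of degree at most $2D$ bounded by one on $[0,1]$. Write
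$S-m\sigma_0^2=(S-m)+m\eta$, and use Chebyshev's inequality with a union
bound over $j$, $D$, $l$ and the three values of $\lambda$. For $C_1$ large
enough, with probability at least $1-\alpha/2$,
\begin{equation}
|U-\E U|+|V-\E V|\le t(1+|\eta|\sqrt m)
\label{eq:dev}
\end{equation}
for all $j$, $D$ and $\sigma_0\in[\half,2]$. At $\eta=0$,
(\ref{eq:block}) and (\ref{eq:PQ}) give
$0\le\E U=\sum P(u)\theta\le\E V$. So $\sigma_0=1$ passes (\ref{eq:fine}),
which proves (a). From now on we work on the intersection of the two
events.

\medskip\noindent{\it The means at a wrong candidate.}
In general $\E\widehat G=G_\eta(e^{-\lambda x})$, where
$G_\eta=\exp\{\half\eta\lambda^2(u\partial_u)^2\}G$. Let
$w(u)=1+D^2(1-u)$. On polynomials of degree at most $2D-1$ vanishing at
zero, use the norm $\|G\|_*=\sup_{0<u\le1}|G|w^2/u$. Then $\|P\|_*\le4$.
The function $Z=Gw^2/u$ is a polynomial of degree at most $2D$, and
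\[
(uG')\,w^2/u=Z+uZ'+2D^2uZ/w .
\]
By Markov's inequality, $u\partial_u$ has operator norm at most $11D^2$ for
$\|\cdot\|_*$. It has norm at most $2D^2$ for the supremum norm on
polynomials of degree at most $D$. In both cases the exponent defining
$G_\eta$ has norm at most $C|\eta|D^3$. Furthermore $Q(1)=0$ and
$(u\partial_u)^2Q(1)=-(2D^2+1)/(3D^2)$, so that
$Q_\eta(1)\le-\eta/(48D)+C\eta^2D^2$ for $0\le\eta\le D^{-3}$. There is
therefore an absolute $c_2\in(0,\half)$ such that $|\eta|\le c_2/D^3$
implies
\begin{equation}
\|P_\eta-P\|_*\le\tfrac18,\qquad\sup_{[0,1]}|Q_\eta|\le2D^{-4},\qquad
Q_\eta(1)\le0\ \text{ if }\eta\ge0 .
\label{eq:heat}
\end{equation}

Now let $m=2^{-j}m_0$ be the largest scale with $m\le1/(16\rho)$. There
are at least $n/(8m)\ge2s$ blocks, so at least half of them have $u=1$.
Suppose $|\eta|\le c_2/D^3$. We have
\[
\E U=m\eta\sum P_\eta(u)+\sum P_\eta(u)\theta .
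\]
Since $P\ge0$ and $P(1)=1$, (\ref{eq:heat}) gives
$m\sum P_\eta(u)\ge n/32$. By (\ref{eq:PQ}),
\[
x^2|P_\eta(u)|\le5\lambda^{-2}(1-u)^2/w^2\le C/D^3 ,
\]
so the second sum is at most $Csa_m/D^3$ in absolute value. If $\eta\ge0$,
then (\ref{eq:heat}) also gives $\E V\le Csa_m/D^3$. Use the right
inequality of (\ref{eq:fine}) when $\eta\ge0$ and the left one when
$\eta<0$, together with (\ref{eq:dev}). For every candidate passing the
tests we obtain
\begin{equation}
|\eta|\le c_2/D^3\ \text{ and }\ t\sqrt m\le n/64
\quad\Longrightarrow\quad
|\eta|\le C(\rho a_m/D^3+t/n).
\label{eq:step}
\end{equation}

\medskip\noindent{\it Raising the degree.}
Put $\beta=b+n^{-1/2}$ and $L=\sqrt n\,\beta\ge1$. The chosen scale
satisfies
\begin{equation}
\rho a_m\le C\beta,\qquad2^j\le CL^{1/2},\qquad
\beta\sqrt m\le C\rho+n^{-3/8}.
\label{eq:scale}
\end{equation}
The first holds because $1/m\le C(n^{-1/4}+\rho+1-\gamma)$. The second
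holds because $2^j\le32\rho n^{1/4}$ if $j\ge1$. The third holds because
$(\rho+1-\gamma)m\le2$ and $m\le n^{1/4}$.

Let $D^*$ be the largest $D\ge1$ with $\alpha^{-1/2}D^3C_1^D\le L^{1/2}$.
If there is one, then $c_\alpha\log(e+nb^2)\le D^*\le\log n$, and
$t/n\le C\beta/D^3$ for all $D\le D^*$. For $c_0$ small and $n$ large,
(\ref{eq:scale}) then gives $t\sqrt m\le n/64$, and (\ref{eq:step}) becomes
\[
|\eta|\le c_2/D^3\quad\Longrightarrow\quad
|\eta|\le C\beta/D^3\le c_2/(D+1)^3 .
\]
The premise holds for $D=1$ by (\ref{eq:start}). By induction,
$|\eta|\le C\beta/(D^*)^3\le C_\alpha R_n(b)$. If there is no such $D$,
then $L\le C_\alpha$, and one application of (\ref{eq:step}) with $D=1$
gives $|\eta|\le C_\alpha/\sqrt n$ for $n\ge n_\alpha$. This proves (b).
\qed

\section{A more general class of signals}
\label{sec:general}

Calcium indicators with a visible rise time are usually given second-order
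kinetics \citep{Pne}. With $B$ the backshift operator, redefine the jumps as
\[
\Delta_i=\prod_{l=1}^p(1-\gamma_lB)\,\mu_i\quad(i>p),\qquad
1\ge\gamma_1\ge\cdots\ge\gamma_p\ge\half,
\]
and define $\Theta_+$ and $\Theta_+(s)$ as before.

\begin{theorem}\label{thm:general}
The first part of Theorem \ref{thm:lower} and all of Theorem \ref{thm:ci}
remain true, with constants depending also on $p$, and with
\[
b=\rho\,(\rho+1-\gamma_1)\prod_{l=2}^p(\rho+1-\gamma_l)^2 .
\]
\end{theorem}

For $p=2$ and $\gamma_1=\gamma_2=1$ the signals are the convex sequences
with at most $s$ knots. Then $b=\rho^4$, and the rate $n^{-1/2}$ is
attainable exactly when $s=O(n^{7/8})$.

For the lower bound use blocks of length $m=\lceil2p/\rho\rceil$. Let
$\kappa_j$ be the response to a unit jump at $j$, cut off at the end of its
block. It is a convolution of geometric sequences. With
$T_l=\min\{m,1/(1-\gamma_l)\}$, Young's inequality gives
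$\|\kappa_j\|^2\le T_1\prod_{l\ge2}T_l^2\le C_p\rho/b$. If
$\prod_l(1-\gamma_lB)=\sum_{l=0}^p\varphi_lB^l$, then
$e_j=\sum_l\varphi_l\kappa_{j+l}$, omitting indices beyond the block. Let
$u_j$ and $-v_j$ collect the terms with positive and negative coefficients.

The cut-off creates jumps only at the first $p$ indices of the next block.
We give the added fixed signal very large upward jumps at these indices, at
most $s/2$ in all. Elsewhere each term of the lemma has at most $p+1$
jumps, all upward. The argument of Section \ref{sec:lower} now applies,
with the Poisson count restricted to $s/(2p+2)$.

For the upper bound, let the $d_i$ be the normalised outputs of
$\prod_l(1-\gamma_lB)$ on disjoint groups of $p+1$ observations. At scale
$m\le1/(1-\gamma_1)$ use blocks of length $(3p+1)m$. Put $q_1=(2p+1)m$ and
$q_l=\lfloor\min\{m,1/(1-\gamma_l)\}\rfloor$ for $l\ge2$. Let $X$ be the
normalised output, at the last index of the block, of the filter
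\[
(1+B+\cdots+B^{m-1})\prod_{l=1}^p(1-\gamma_l^{q_l}B^{q_l}).
\]
This filter has Euclidean norm at most $2^p\sqrt m$ and does not involve
the middle $(p+1)m$ observations. These supply $m$ of the $d_i$, whose
squares sum to $S$.

Written in terms of the $\Delta_i$, the filter is
$(1+\cdots+B^{m-1})\prod_l\sum_{i<q_l}\gamma_l^iB^i$. Its coefficients are
nonnegative, and over the middle part they are at least $c_p\Pi(m)$, where
$\Pi(m)=m\prod_{l\ge2}q_l$. So (\ref{eq:block}) holds with
$a_m=C_pm/\Pi(m)^2$.

Let $m_0$ be the largest power of two with $m_0\le1/(1-\gamma_1)$ and
$\Pi(m_0)\le n^{1/4}$, and analyse the largest scale $m\le c_p/\rho$. Only
(\ref{eq:scale}) has to be checked. If $m$ is of order
$\min\{1/\rho,1/(1-\gamma_1)\}$, then $\rho a_m$ is of order $b$. Otherwise
$\Pi(m)$ is of order $n^{1/4}$, and $\rho a_m\le C_pn^{-1/2}$. If $j\ge1$,
then $m$ is of order $1/\rho$ and $b$ of order $\Pi(m)^{-2}$, so that
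$2^j\le\Pi(m_0)/\Pi(m)\le C_pL^{1/2}$. The third inequality holds as
before. \qed

\section{Robustness against fluctuations and non-normality}
\label{sec:robust}

Theorem \ref{thm:limit}(a) allows a fluctuation $f$ to be added to the
signal, provided $|f_i-\gamma f_{i-1}|\le\zeta\sigma$ with
$\zeta=o(n^{-3/8})$. For fixed $K$ and $\sigma=1$, this moves each
$X_{j,r}$ and each guard difference by at most $3Km^{3/2}\zeta=o(1)$, and
gives $\theta_j\le2KA_j^2+2K^3\zeta^2$. Hence (\ref{eq:N}) stands, and
(\ref{eq:W}) gains only a term $O(n\zeta^2)=o(\sqrt n)$. For step signals
this covers any drift that is H\"older in $i/n$ with exponent above $3/8$.

When $k=0$ and $\sqrt n\,b\to0$, normality can be dropped. Let the $\eps_i$
have any fixed continuous law with mean zero, unit variance and a finite
fourth moment, and use $\hs^2=\sum_jI_jS_j/\{(K-2)N\}$. With probability
tending to one, $\widetilde\sigma/\sigma$ stays in a fixed compact subset
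of $(0,\infty)$. Beyond that, the proofs of (\ref{eq:N}) and (\ref{eq:W})
used only Chebyshev's inequality, so both hold with other constants. As no
cell is marked, (\ref{eq:W}) holds for the untruncated sum
$\sum_jI_j\theta_j$.

The signal contributes this sum to $\sum_jI_jS_j$, together with a cross
term of conditional variance $4\sum_jI_j\theta_j$. Both are
$o_\pr(\sqrt n)$. Given the guards, what remains is a sum of $N$ i.i.d.\
variables with mean $K-2$ and variance $K\,\Var\,\eps_1^2+O(\sqrt K)$.
Letting $K$ grow slowly, we get
$\sqrt n(\hs^2/\sigma^2-1)\to_d\N(0,\Var\,\eps_1^2)$, which is the limit
for the empirical variance of the unobserved noise.

Some matters are left open. When both directions occur, Theorems
\ref{thm:limit}(c) and \ref{thm:lower} determine the rate beyond the
$\sqrt n$ range only up to the factor $\log^3(e+n(b+k/n)^2)$. The decay
factors, and for $\gamma<1$ the baseline, have been taken as known. The
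constants have been chosen to keep the proofs short, and would need
calibration before the procedures are used on traces of moderate length.

\begin{thebibliography}{99}

\bibitem[Axt and Fried(2020)]{AF}
Axt, I. and Fried, R. (2020). On variance estimation under shifts in the
mean. {\it AStA Advances in Statistical Analysis} 104, 417--457.

\bibitem[Carpentier et al.(2021)]{CDRV}
Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021).
Estimating minimum effect with outlier selection. {\it Annals of
Statistics} 49, 272--294.

\bibitem[Comminges et al.(2021)]{CCNT}
Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A.B. (2021). Adaptive
robust estimation in sparse vector model. {\it Annals of Statistics} 49,
1347--1377.

\bibitem[Cunen and Hjort(2026)]{CH}
Cunen, C. and Hjort, N.L. (2026). Variance estimators robust against jumps
and fluctuations. arXiv:2611.41092.

\bibitem[D\"umbgen(2003)]{Dum}
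D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves.
{\it Bernoulli} 9, 423--449.

\bibitem[Friedrich et al.(2017)]{FZP}
Friedrich, J., Zhou, P. and Paninski, L. (2017). Fast online deconvolution
of calcium imaging data. {\it PLoS Computational Biology} 13, e1005423.

\bibitem[Hao et al.(2021)]{HNX}
Hao, N., Niu, Y.S. and Xiao, H. (2021). Equivariant variance estimation for
multiple change-point model. arXiv:2108.09431.

\bibitem[Kotekal and Gao(2024)]{KG}
Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution
in large-scale inference. arXiv:2401.06350.

\bibitem[Kov\'acs et al.(2020)]{KLB}
Kov\'acs, S., Li, H. and B\"uhlmann, P. (2020). Seeded intervals and noise
level estimation in change point detection: a discussion of Fryzlewicz
(2020). arXiv:2006.12806.

\bibitem[Lepski et al.(1999)]{LNS}
Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the
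$L_r$ norm of a regression function. {\it Probability Theory and Related
Fields} 113, 221--253.

\bibitem[Massart(1990)]{Mas}
Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz
inequality. {\it Annals of Probability} 18, 1269--1283.

\bibitem[Meyer and Woodroofe(2000)]{MW}
Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in
shape-restricted regression. {\it Annals of Statistics} 28, 1083--1104.

\bibitem[M\"uller and Stadtm\"uller(1999)]{MS}
M\"uller, H.-G. and Stadtm\"uller, U. (1999). Discontinuous versus smooth
regression. {\it Annals of Statistics} 27, 299--337.

\bibitem[von Neumann et al.(1941)]{vN}
von Neumann, J., Kent, R.H., Bellinson, H.R. and Hart, B.I. (1941). The
mean square successive difference. {\it Annals of Mathematical Statistics}
12, 153--162.

\bibitem[Pnevmatikakis et al.(2016)]{Pne}
Pnevmatikakis, E.A. et al. (2016). Simultaneous denoising, deconvolution,
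and demixing of calcium imaging data. {\it Neuron} 89, 285--299.

\bibitem[Vogelstein et al.(2010)]{Vog}
Vogelstein, J.T. et al. (2010). Fast nonnegative deconvolution for spike
train inference from population calcium imaging. {\it Journal of
Neurophysiology} 104, 3691--3704.

\bibitem[Wang, Chai and Gao(2026)]{WCG}
Wang, Q., Chai, S. and Gao, C. (2026). Adaptive confidence intervals in
Efron's Gaussian two-groups model. arXiv:2604.26992.

\bibitem[Wang et al.(2019)]{Wang}
Wang, Y. et al. (2019). Accurate quantification of astrocyte and
neurotransmitter fluorescence dynamics for single-cell and population-level
physiology. {\it Nature Neuroscience} 22, 1936--1944.

\end{thebibliography}

\end{document}
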